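# Characterizing XML Twig Queries with Valid Examples: A Dichotomy for DTDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of positive and negative examples characterizes a query if every query consistent with it is equivalent to that query. Staworko and Wieczorek proved that anchored twig queries are characterized by polynomially many examples when any tree may serve as an example. We investigate what remains of this result when the examples must be valid under a fixed DTD and queries are compared on valid documents only.

We show that the answer depends on a simple property of the DTD, which we call *forking*. Under every forking DTD, satisfiable anchored twig queries of size $n$ require, in the worst case, a number of examples that is a tower of exponentials of height $\Theta(n)$. This holds already for a four-label DTD of binary trees. Under every other DTD, an elementary number of examples suffices for all satisfiable twig queries, anchored or not. The tower comes from the positive examples: under any fixed DTD, triply exponentially many negative examples are enough.

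**Keywords and phrases** Query characterization, Teaching dimension, Twig queries, DTD, Non-elementary lower bound

## 1 Introduction

One way to explain a query is to show documents that satisfy it and documents that do not. The explanation is complete when no other query fits these examples, and we then say that the examples *characterize* the query. Staworko and Wieczorek [10] studied this notion for XML twig queries. They proved that every twig query has a finite characterizing set, which may have to be exponentially large. Their main result is that polynomially many small examples suffice within the class of *anchored* twig queries.

The examples of [10] are assembled from pieces of the query and from fresh labels. XML databases, however, usually come with a schema. A user who is asked to verify a query expects to see documents that could occur in the database, and does not care how two queries differ on documents that could not. In this paper we ask how far the results of [10] extend to this setting. We fix a DTD, allow only valid documents as examples, and identify queries that agree on all valid documents.

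Finite characterizability survives for satisfiable queries. The proof in [10] fixes one positive example and spends a further example on each competing query that it satisfies. This argument works under any DTD, and for a query of size $n$ it gives a tower of exponentials of height $O(n)$. One might expect such an enumeration to be very wasteful, particularly for anchored queries. Our main result is that it is often optimal, up to a constant factor in the height of the tower. This is so, for instance, under the DTD

$$r\to a,\qquad a\to ab\mid c,\qquad b\to a,\qquad c\to\varepsilon, \tag{1}$$

which describes binary trees whose right children are wrapped in a $b$ element.

We also determine exactly which DTDs behave in this way. The rule $a\to ab\mid c$ offers an alternative with two differently labeled children. Neither child can be dropped, and both lead back to $a$. We call a DTD with such a recursion *forking* (Definition 3.5). The similar rule $a\to aa\mid c$ does not give a forking DTD.

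Our contributions are the following. In each of them the DTD is fixed and the query to be characterized is satisfiable under it.

- Under every forking DTD, the worst-case number of examples for an anchored twig query of size $n$ is a tower of height $\Theta(n)$. The hard queries use neither wildcards nor descendant edges, and they need only be distinguished from anchored queries. The height of the examples must also be a tower of height $\Omega(n)$.
- Under every non-forking DTD, an elementary number of examples distinguishes a twig query from all other twig queries. The number of exponentials in our bound depends on the DTD.
- Under every DTD, triply exponentially many negative examples suffice.

**Related work.** Characterizing sets are the teaching sets of Goldman and Kearns [7]. After [10], ten Cate and Dalmau [2] obtained polynomial characterizations for c-acyclic conjunctive queries, and Funk, Jung, and Lutz [6] treated tree-shaped queries under DL-Lite ontologies. Ten Cate, Koudijs, and Ozaki [4] require, as we do, that the examples satisfy the background constraints. They obtain polynomial characterizations of satisfiable $\mathcal{EL}$ concepts under DL-Lite ontologies.

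The closest lower bound that we know of is due to ten Cate and Koudijs [3]. They show that modal formulas built from $\Box$, $\Diamond$, $\wedge$, and $\vee$ can require non-elementarily many examples. Their language has universal quantification and disjunction, and twig queries have neither. For twig queries, the lower bound of [10] is exponential and relies on competitors that are not anchored.

We borrow three ideas. Counters whose positions are indexed by smaller counters go back to Stockmeyer [11]. Queries that describe the errors in an encoding are standard in lower bounds for containment and validity under schemas [1, 5, 9]. The simulation of a union by a pattern that slides along a path is due to Miklau and Suciu [8]. This last device enlarges the query to be characterized with every member of the union, so we can afford only linearly many members. The main step of our proof is to describe all errors of a tower-sized counter with linearly many twigs of linear height.

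**Organization.** Section 2 recalls basic notions. Section 3 formalizes the problem and states the dichotomy. Section 4 constructs the counters, and Section 5 uses them to prove the lower bound for forking DTDs. Section 6 proves the elementary upper bounds. Section 7 concludes.

## 2 Basic notions

**Trees.** Trees are finite, unordered, and labeled. The root has depth $0$. The *height* of a tree is the largest depth of a node, and its *size* is the number of its nodes. The terms *ancestor* and *descendant* are reflexive unless we add *proper*. The *subtree* $t_v$ consists of all descendants of the node $v$ of $t$.

**Queries.** A *twig* is a tree that may use the wildcard label $\star$ and whose edges are either *child* edges or *descendant* edges. An *embedding* of a twig in a tree is a map on nodes that preserves labels other than $\star$, sends child edges to edges, and sends descendant edges to nonempty downward paths. It need not be injective. A twig *holds at* $v$ if some embedding sends its root to $v$.

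A *twig query* is a twig whose root has the special label $r$. A tree *satisfies* a twig if the twig holds at its root. By $p\wedge q$ we denote the result of merging the roots of $p$ and $q$. Every tree is a twig with child edges only, and embeddings compose. Thus, if $t$ satisfies a tree $t'$, then $t$ satisfies every twig that $t'$ does.

A twig is *anchored* [10] if each $\star$-node is either an inner node incident to child edges only or a leaf reached by a descendant edge. We write $\mathit{Twig}$ and $\mathit{AnchTwig}$ for the classes of all twig queries and of the anchored ones.

**DTDs.** A *DTD* $D$ over a finite alphabet $\Sigma\ni r$ assigns a regular language $D(b)\subseteq\Sigma^*$ to each $b\in\Sigma$. A tree over $\Sigma$ is *valid* if, for each node with label $b$, the labels of its children can be listed as a word of $D(b)$. A *document* is a valid tree with root label $r$. We assume that every label occurs in some document, since other labels can be deleted. A query is *satisfiable* if some document satisfies it.

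**Growth rates.** Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. A function is *elementary* if it is bounded by a fixed number of iterated exponentials. The DTD is always fixed, and constants may depend on it.

## 3 Characterizing queries with valid examples

▶ **Definition 3.1.** A finite set $S$ of documents *characterizes* a query $q$ within a class $\mathcal Q$ if every query of $\mathcal Q$ that agrees with $q$ on $S$ agrees with $q$ on all documents. The members of $S$ that satisfy $q$ are its *positive examples*, and the others are its *negative examples*. By $\tau_D(\mathcal Q,n)$ we denote the least $N$ such that every satisfiable $q\in\mathcal Q$ of size at most $n$ is characterized within $\mathcal Q$ by at most $N$ documents.

Clearly $\tau_D(\mathit{AnchTwig},n)\le\tau_D(\mathit{Twig},n)$.

### 3.1 A general upper bound

▶ **Lemma 3.2.** *A satisfiable twig query of size $n$ is satisfied by a document of height at most $(n+1)(|\Sigma|+1)$.*

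**Proof.** Take a smallest document satisfying the query and mark the image of an embedding. Along a root-to-leaf path, the number of marked nodes in the current subtree takes at most $n+1$ values. Suppose that two unmarked nodes of the path have the same value and the same label. Replacing the upper subtree by the lower one then gives a smaller document satisfying the query. Hence the path has at most $n+(n+1)|\Sigma|$ nodes. ◀

The next proof is that of [10, Proposition 4.1], with the counting made explicit.

▶ **Proposition 3.3.** *For every DTD $D$ we have $\tau_D(\mathit{Twig},n)\le\mathrm{tow}(O(n))$.*

**Proof.** A query satisfied by the document of Lemma 3.2 has height $O(n)$ and labels in $\Sigma\cup\{\star\}$. Let $\nu_j$ be the number of twigs with such labels and of height at most $j$, up to equivalence. Repeated branches are redundant, so $\nu_0\le|\Sigma|+1$ and $\nu_{j+1}\le(|\Sigma|+1)4^{\nu_j}$. Thus $\mathrm{tow}(O(n))$ competitors remain, and each needs at most one further example. ◀

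### 3.2 Tight trees and forking DTDs

Twigs cannot count children, and they remain true when children are added. What matters in a DTD is therefore which sets of child labels are minimal.

A *support* of a label $b$ is the set of letters of some word in $D(b)$. A node is *tight* if its children have pairwise different labels that form an inclusion-minimal support of its own label. A *tight tree* is a tree whose nodes are all tight. A *tight context* is a tree whose nodes are all tight, except possibly for some leaves designated as *holes*. To *fill* a hole is to replace it by a tree with the same root label.

▶ **Lemma 3.4.**

1. *If a tight context holds at a node $v$ of a valid tree, then its holes can be filled so as to give a tight tree that holds at $v$. In particular, some tight tree holds at $v$.*
2. *Every tight tree can be made valid by duplicating subtrees. The two trees satisfy the same twigs.*
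3. *If a tight tree $T$ satisfies a tight context $K$, then $T$ is obtained from $K$ by filling its holes.*

**Proof.** For (1), take the subtree at the image of each hole and prune it from the top down. At each node, choose a minimal support among the labels of the children and keep one child for each of its labels. The last assertion is the case of a context consisting of a single hole.

For (2), work from the bottom up. At each node, choose a word with the given support and duplicate the children to match it. The resulting tree and the original one satisfy each other.

For (3), suppose that a node $u$ of $K$, not a hole, is mapped to $v$. The child labels of $u$ form a support contained in the minimal support formed by the child labels of $v$. The two sets are equal, so the children correspond bijectively. The claim follows by induction. ◀

▶ **Definition 3.5.** A DTD is *forking* if, for some label $a$, there is a tight tree with root label $a$ that has two $a$-nodes neither of which is an ancestor of the other.

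This property is decidable. Draw an arc from each label to every member of its minimal supports. The DTD is forking exactly when some label $b$ has a minimal support with two different members from each of which $b$ is reachable, possibly by the empty path. The DTD (1) is forking. Non-recursive DTDs are not, and neither is the DTD $r\to a$, $a\to aa\mid c$, $c\to\varepsilon$.

▶ **Theorem 3.6.** *Let $D$ be a DTD and let $\mathcal Q$ be $\mathit{AnchTwig}$ or $\mathit{Twig}$. If $D$ is forking, then $\tau_D(\mathcal Q,n)$ lies between $\mathrm{tow}(\Omega(n))$ and $\mathrm{tow}(O(n))$. Otherwise $\tau_D(\mathcal Q,n)$ is elementary in $n$.*

The theorem follows from Proposition 3.3 and Theorems 5.4 and 6.6.

## 4 Numerals

In this section we construct $\mathrm{tow}(k)$ trees, each of which is singled out by the failure of $O(k)$ patterns of height $O(k)$. We work in an auxiliary model that is independent of the DTD.

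### 4.1 Flagged trees

In a *flagged tree*, each node carries a subset of the fifteen *flags*

$$\mathsf{num},\ \mathsf{gate},\ \mathsf{base},\ \mathsf{cell},\ \mathsf{last},\ \mathsf{not}_1,\dots,\mathsf{not}_8,\ \mathsf{rail},\ \mathsf{exit}.$$

A *pattern* is a twig whose nodes carry sets of flags. A node of a pattern may be mapped to any node that has all its flags. We write $\top$ for a node without flags, and $\wedge$ merges roots and unites their flags. We use XPath notation: $f[/\varphi][/\psi]$ is a node with flag $f$ and two child branches, while $f/\varphi$ and $f//\varphi$ have one child branch and one descendant branch, respectively.

A flagged tree is *well-formed* if it is generated by the following table. Different symbols have different sets of flags.

| Symbol | Flags | Children |
|---|---|---|
| $\mathsf R$ | $\mathsf{exit}$ | $\mathsf N$ |
| $\mathsf N$ | $\mathsf{num},\mathsf{gate}$ | one of $\mathsf B,\mathsf F$ |
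| $\mathsf B$ | $\mathsf{base},\mathsf{gate}$ | one of $\mathsf I_1,\dots,\mathsf I_8$ |
| $\mathsf I_i$ | $\mathsf{not}_{i'}$ for all $i'\ne i$ | none |
| $\mathsf F$ | $\mathsf{cell},\mathsf{gate}$ | $\mathsf N$, and one of $\mathsf C,\mathsf L$ |
| $\mathsf C$ | $\mathsf{cell}$ | $\mathsf N$, and one of $\mathsf C,\mathsf L$ |
| $\mathsf L$ | $\mathsf{cell},\mathsf{last}$ | $\mathsf N$ |

An $\mathsf N$-node with a $\mathsf B$-child has *level* $0$. Every other $\mathsf N$-node holds a list of *cells* $\mathsf F,\mathsf C,\dots,\mathsf C,\mathsf L$, whose $\mathsf N$-children are its *entries*. Its level is one more than the level of its first entry.

We define the set $\mathcal N_j$ of *numerals of level $j$* by induction. The set $\mathcal N_0$ consists of the eight trees $\mathsf N(\mathsf B(\mathsf I_i))$. Given $\mathcal N_j$, fix a partition of it into $M_j=|\mathcal N_j|/2$ pairs $P^j_1,\dots,P^j_{M_j}$, and say that the members of $P^j_i$ have *index* $i$. The set $\mathcal N_{j+1}$ consists of the well-formed trees with root $\mathsf N$ that have exactly $M_j$ entries, the $i$-th of which belongs to $P^j_i$.

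Thus $|\mathcal N_{j+1}|=2^{M_j}$, and induction gives

$$|\mathcal N_j|\ge 2\,\mathrm{tow}(j)+6. \tag{2}$$

### 4.2 Comparing numerals

For $X=\mathsf N(\mathsf B(\mathsf I_i))$ let $\mathit{diff}(X)=\top//\mathsf{not}_i$. For a numeral $X$ with entries $X_1,\dots,X_M$ let

$$\mathit{diff}(X)=\top//\big(\mathsf{num}\wedge\mathit{diff}(X_1)\wedge\dots\wedge\mathit{diff}(X_M)\big).$$

▶ **Lemma 4.1.** *Let $X\in\mathcal N_j$ and let $X'$ be a numeral of level at most $j$. Then $\mathit{diff}(X)$ holds at the root of $X'$ iff $X'$ has level $j$ and $X'\neq X$. The same is true at the only child of the root.*

**Proof.** The child has no flag $\mathsf{num}$ or $\mathsf{not}_i$, so the pattern holds at the child iff it holds at the root. The case $j=0$ is immediate.

Let $j>0$. The proper descendants of the root of $X'$ that have the flag $\mathsf{num}$ are roots of numerals of level less than $j$. By induction, the conjunction in $\mathit{diff}(X)$ holds at such a numeral iff it has level $j-1$ and is not an entry of $X$. Numerals of level $j-1$ occur strictly below the root only if $X'$ has level $j$, and then they are its entries. Both $X$ and $X'$ choose one entry from each pair, so $X'$ has an entry that $X$ lacks iff $X'\ne X$. ◀

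Levels are tested by the paths

$$\mathit{lev}_0=\mathsf{num}/\mathsf{base},\quad \mathit{lev}_{j+1}=\mathsf{num}/\mathsf{cell}/\mathit{lev}_j,\qquad \mathit{geq}_0=\mathsf{num},\quad \mathit{geq}_{j+1}=\mathsf{num}/\mathsf{cell}/\mathit{geq}_j.$$

In a well-formed tree, $\mathit{lev}_j$ holds exactly at the $\mathsf N$-nodes of level $j$, and $\mathit{geq}_j$ holds exactly at those of level at least $j$.

For a condition $\pi$ on an index $i$, let $\mathit{in}_j(\pi)$ be the conjunction of $\mathit{lev}_j$ and of $\mathit{diff}(X)$ for all $X\in\mathcal N_j$ whose index violates $\pi$. By Lemma 4.1, a numeral satisfies $\mathit{in}_j(\pi)$ iff it has level $j$ and its index obeys $\pi$.

### 4.3 Detecting errors

There are eight *error patterns of level $j$*:

(a) $\mathsf{cell}[/\mathit{lev}_j][/\mathsf{cell}/\mathit{geq}_{j+1}]$ and $\mathsf{cell}[/\mathit{geq}_{j+1}][/\mathsf{cell}/\mathit{lev}_j]$;

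(b) $\mathsf{num}/\mathsf{cell}/\mathit{in}_j(i\ne1)$ and $\mathsf{last}/\mathit{in}_j(i\ne M_j)$;

(c) $\mathsf{cell}[/\mathit{in}_j(i\equiv\rho)][/\mathsf{cell}/\mathit{in}_j(i\not\equiv\rho+1)]$ for each residue $\rho$ modulo $3$;

(d) $\displaystyle \mathsf{cell}[/\mathit{lev}_j]\ \wedge\bigwedge_{1\le i<M_j}\top/\top/\Big(\mathsf{gate}\wedge\bigwedge_{X\in P^j_i\cup P^j_{i+1}}\mathit{diff}(X)\Big)$.

Pattern (d) is the essential one. Each of its conjuncts chooses independently between two consecutive entries, which lets a single pattern detect every jump between indices.

For $X\in\mathcal N_k$, the *tests for $X$* are:

- $\top//\varphi$ for every error pattern $\varphi$ of level less than $k$;
- $\top/\mathit{lev}_j$ for every $j<k$, and $\top/\mathit{geq}_{k+1}$;
- $\top/\mathit{diff}(X)$.

There are $9k+2$ tests. They have height at most $2k+3$ and use neither $\mathsf{rail}$ nor $\mathsf{exit}$.

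▶ **Proposition 4.2.** *A well-formed tree with root $\mathsf R$ satisfies none of the tests for $X$ iff it is $\mathsf R(X)$.*

**Proof.** Consider first an $\mathsf N$-node $v$ whose entries are numerals of level $j$, with indices $i_1,\dots,i_s$. We claim that no error pattern of level $j$ holds at $v$ or at one of its cells iff $(i_1,\dots,i_s)=(1,\dots,M_j)$.

The patterns (a) fail at these nodes. The patterns (b) fail iff $i_1=1$ and $i_s=M_j$. The patterns (c) fail iff $i_{g+1}\equiv i_g+1\pmod 3$ for all $g<s$.

For $g<s$, the $g$-th cell has exactly two grandchildren with the flag $\mathsf{gate}$: the child of entry $g$, and entry $g+1$ itself. By Lemma 4.1, pattern (d) holds at this cell iff no set $\{i,i+1\}$ contains both $i_g$ and $i_{g+1}$, that is, iff $|i_{g+1}-i_g|\ge2$. At the last cell (d) fails, because the only grandchild is the child of entry $s$, and $i_s$ belongs to some set $\{i,i+1\}$. Hence (c) and (d) all fail iff $i_{g+1}=i_g+1$ for all $g<s$. This proves the claim.

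An error pattern of level $j$ can hold only at an $\mathsf N$-node or a cell whose list has an entry of level $j$. By the claim, no error pattern holds anywhere in $\mathsf R(X)$. The remaining tests fail in $\mathsf R(X)$ because $X$ has level $k$ and does not satisfy $\mathit{diff}(X)$.

Conversely, suppose that all tests fail. We show by induction on $j\le k$ that every $\mathsf N$-node of level $j$ is the root of a numeral. For $j=0$ this follows from the table.

Let $v$ have level $j+1\le k$, so that its first entry has level $j$. An entry of level $j$ cannot be followed by one of greater level, by the first pattern (a) of level $j$. It cannot be followed by one of level $j'<j$, by the second pattern (a) of level $j'$. So all entries of $v$ have level $j$, and they are numerals by induction. By the claim, $v$ is the root of a numeral.

The child of the root has level exactly $k$, so it is the root of a numeral. It does not satisfy $\mathit{diff}(X)$, so this numeral is $X$. ◀

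## 5 Characterizability under forking DTDs

In this section we fix a forking DTD. We encode flagged trees as tight trees and then combine the tests into a single anchored query.

### 5.1 Encoding flagged trees

Take a label $a$ and a tight tree as in Definition 3.5. Let $E$ be the subtree at a lowest $a$-node, so that $E$ has no $a$-node other than its root.

Next, take the subtree at a lowest $a$-node that has two incomparable $a$-descendants. By this choice, its root has at least two topmost proper $a$-descendants. Turn two of them into holes and replace the subtrees at the others by $E$. We write $\langle T,T'\rangle$ for the result of filling the two holes with $T$ and $T'$, and call it a *pair*. Let $\alpha$ and $\beta$ be the label words that lead from the root to the first and the second hole, not counting the root. In a tight tree, a label word leads from a given node to at most one node.

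Number the flags $f_1,\dots,f_{15}$ and put $\mu=\langle\langle E,E\rangle,E\rangle$. For a set $A$ of flags, let $b_i=\langle E,E\rangle$ if $f_i\in A$ and $b_i=E$ otherwise. Define

$$\mathit{block}_A(T,T')=\Big\langle\mu,\big\langle b_1,\big\langle b_2,\dots\big\langle b_{15},\ \langle\langle E,T\rangle,\langle T',E\rangle\rangle\ \big\rangle\dots\big\rangle\big\rangle\Big\rangle .$$

The two arguments are reached by the words $\beta^{16}\alpha\beta$ and $\beta^{17}\alpha$. They are therefore at the same depth $\ell=17|\beta|+|\alpha|$.

Consider a flagged tree $t$ with at most two children per node, given in some order. For well-formed trees we use the order of the table. If the root has flags $A$ and immediate subtrees $t_1,t_2$, then the *encoding* of $t$ is the tight tree

$$\mathit{enc}(t)=\mathit{block}_A(\mathit{enc}(t_1),\mathit{enc}(t_2)),$$

with $E$ in place of a missing argument. We identify each node of $t$ with the root of its block.

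Let $\theta_A$ be the twig with root $a$, child edges only, and the following branches. One branch follows $\alpha$, and its last node is the root of a copy of $\mu$. For each $f_i\in A$, a further branch follows $\beta^i\alpha\alpha$.

The *translation* $\hat\varphi$ of a pattern $\varphi$ replaces each node with flags $A$ by the root of a copy of $\theta_A$. It keeps the descendant edges and replaces each child edge by a *link*, that is, a path of $\ell$ child edges whose inner nodes are wildcards. Wildcards occur only inside links, so $\hat\varphi$ is anchored.

▶ **Lemma 5.1.** *In $\mathit{enc}(t)$, the twig $\theta_A$ holds exactly at the nodes of $t$ that have all flags of $A$. Consequently, $\varphi$ holds at a node of $t$ iff $\hat\varphi$ holds at that node in $\mathit{enc}(t)$.*

**Proof.** If $\theta_A$ holds at $v$, then $v$ is an $a$-node with a proper $a$-descendant. So $v$ is the root of one of the pairs used in the construction. By Lemma 3.4(3), the first component of this pair is $\mu$.

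For every pair other than a whole block, the first component is $E$, a pair $\langle E,\cdot\rangle$, or a block. None of these equals $\mu$, which is a pair with first component $\langle E,E\rangle$. Hence $v$ is the root of a block. There, the word $\beta^i\alpha\alpha$ leads to a node iff $b_i$ is a pair, that is, iff the flag $f_i$ is present.

The second statement follows because the encoding preserves the ancestor relation between nodes of $t$ and multiplies their depths by $\ell$. ◀

### 5.2 Recognizing encodings

The DTD does not force a tight tree to be an encoding. Deviations are local, however, and a constant number of twigs detects them.

For a symbol $\mathsf S$, let $K_{\mathsf S}$ be the block with the flags of $\mathsf S$, with a hole for each child that $\mathsf S$ has and $E$ for each missing one. The *production contexts* of $\mathsf S$ are obtained by choosing children $\mathsf S'$ as the table allows and filling the holes with the corresponding contexts $K_{\mathsf S'}$. Let $\delta$ exceed the heights of all production contexts.

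A tight tree is *defective* if, for some $\mathsf S$, it satisfies $K_{\mathsf S}$ but no production context of $\mathsf S$. This depends only on its nodes of depth at most $\delta$. A *defect* is a defective tree cut off below depth $\delta$, viewed as a tight context with holes at depth $\delta$.

Nodes of tight trees have at most $|\Sigma|$ children, so the number $z$ of defects is finite and depends only on the DTD. By Lemma 3.4(3), a tight tree is defective iff it satisfies a defect.

Let $K$ be the only production context of $\mathsf R$, and put $d=9k+2+z$. For $X\in\mathcal N_k$, let $\psi^X_1,\dots,\psi^X_d$ list the translations of the tests for $X$ and the twigs $a//Z$ for all defects $Z$.

▶ **Lemma 5.2.** *A tight tree $T$ that satisfies $K$ satisfies none of $\psi^X_1,\dots,\psi^X_d$ iff $T=\mathit{enc}(\mathsf R(X))$.*

**Proof.** In the encoding of a well-formed tree, $K_{\mathsf S}$ can hold only at the root of a block, by Lemma 5.1. By Lemma 3.4(3), this block has exactly the flags of $\mathsf S$. It thus encodes an $\mathsf S$-node, and a production context of $\mathsf S$ holds there. So such an encoding has no defective subtree.

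Conversely, suppose that no proper subtree of $T$ is defective. A proper subtree that satisfies $K_{\mathsf S}$ then satisfies a production context of $\mathsf S$. By Lemma 3.4(3) and induction on its size, it encodes a well-formed tree with root $\mathsf S$. Since $T$ satisfies $K$, it encodes a well-formed tree with root $\mathsf R$.

Both directions now follow from Lemma 5.1 and Proposition 4.2. ◀

### 5.3 The lower bound

We express the disjunction of $\psi^X_1,\dots,\psi^X_d$ by the sliding construction of Miklau and Suciu [8]. To keep the size linear, we use a single path to accommodate all the disjuncts that are not selected.

Take a flagged path $u_0,u_1,\dots,u_{4d}$ in which every node has all flags, with two exceptions:

- $u_i$ has the flag $\mathsf{rail}$ only if $1\le i\le 2d-1$;
- $u_{d+1}$ lacks the flag $\mathsf{exit}$.

Fix a tight tree $W$ with root $a$ in which every defect holds at some node. Such a tree is obtained by pairing defective trees, and it does not depend on $k$.

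Encode the path, with $u_{i+1}$ as the first child of $u_i$, and make two changes. The first argument of the block of $u_{4d}$ becomes $W$, and the second argument of the block of $u_d$ becomes a hole. Call the resulting tight context $U$. Finally, fix a document with an $a$-node, and let $H$ be this document with the subtree at that node replaced by a hole.

Writing $U[T]$ and $H[T]$ for the results of filling the hole with $T$, we define the query to be characterized as

$$q_k=H[U[K]].$$

It has size $O(k)$ and uses neither wildcards nor descendant edges.

For $X\in\mathcal N_k$, the query $p_X$ consists of:

- the path of $H$ from the root to the hole, whose last node we call $w_0$;
- nodes $w_1,\dots,w_d$, each the root of a copy of $\theta_{\{\mathsf{rail}\}}$, with a descendant edge from $w_0$ to $w_1$ and a link from $w_i$ to $w_{i+1}$ for $1\le i<d$;
- for $1\le i\le d$, a further link from $w_i$ to the root $w_i'$ of a copy of $\theta_{\{\mathsf{exit}\}}\wedge\psi^X_i$.

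Wildcards occur only inside links, so $p_X$ is anchored.

▶ **Lemma 5.3.** *For all sufficiently large $k$:*

1. *For each $X\in\mathcal N_k$, some document satisfies $q_k$ but not $p_X$.*
2. *A document that satisfies $q_k$ fails $p_X$ for at most one $X\in\mathcal N_k$. If it fails $p_X$, then $\mathit{enc}(\mathsf R(X))$ holds at one of its nodes.*

**Proof.** For (1), let $T=\mathit{enc}(\mathsf R(X))$. The tree $H[U[T]]$ satisfies $q_k$. By Lemma 3.4(2), duplicating subtrees of $U[T]$ turns it into a document that satisfies the same twigs. It remains to show that $H[U[T]]$ does not satisfy $p_X$.

Let $k$ be so large that $d-1$ exceeds the heights of $H$ and $W$, and suppose that there is an embedding. The node $w_0$ is mapped to $u_0$, because the other subtrees at that depth lie in $H$ and are too shallow. For the same reason, $w_1$ is not mapped into $W$.

The proof of Lemma 5.1 applies to all nodes of $U[T]$ outside $W$, since $W$ is inserted as the second component of a pair $\langle E,W\rangle$. So $w_1$ is mapped to a node with the flag $\mathsf{rail}$. The tree $W$ is more than $\ell$ levels below every such node. Following the links, we see that $w_1,\dots,w_d$ are mapped to $d$ consecutive nodes among $u_1,\dots,u_{2d-1}$.

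Hence some $w_i$ is mapped to $u_d$. As $u_{d+1}$ lacks the flag $\mathsf{exit}$, the node $w'_i$ is mapped to the root of $T$. Then $T$ satisfies $\psi_i^X$, which contradicts Lemma 5.2.

For (2), let a document $t$ satisfy $q_k$. By Lemma 3.4(1), there is a tight tree $T$ satisfying $K$ such that $t$ satisfies $H[U[T]]$. This tree does not depend on $X$, and different numerals have different encodings. It therefore suffices to show that $H[U[T]]$ satisfies $p_X$ whenever $T\ne\mathit{enc}(\mathsf R(X))$.

In that case $T$ satisfies some $\psi^X_i$, by Lemma 5.2. Map $w_0$ to $u_0$, map $w_j$ to $u_{d-i+j}$ for $1\le j\le d$, and map $w_i'$ to the root of $T$, which has the flag $\mathsf{exit}$.

For $j\ne i$, map $w'_j$ to $u_g$, where $g=d-i+j+1$. Since $g\ne d+1$, this node has the flag $\mathsf{exit}$. We check that $\psi^X_j$ holds there. If $\psi_j^X$ is $a//Z$, we map $Z$ into $W$. Otherwise $\psi_j^X$ translates a test of height at most $2k+3\le2d$. As $g\le 2d$, we can map all nodes of depth $e$ in the test to $u_{g+e}$, which has every flag that the test uses. ◀

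▶ **Theorem 5.4.** *For every forking DTD and all sufficiently large $k$, there is a satisfiable query $q_k$ of size $O(k)$, without wildcards and descendant edges, with the following property. Every set of documents that characterizes $q_k$ within $\mathit{AnchTwig}$ contains at least $\mathrm{tow}(k)$ positive examples of height at least $\mathrm{tow}(k-1)$.*

**Proof.** For $X\in\mathcal N_k$, the query $q_k\wedge p_X$ is anchored. By Lemma 5.3(1), it differs from $q_k$ on some document. A characterizing set must therefore contain a document that satisfies $q_k$ and fails $p_X$. By Lemma 5.3(2), different numerals need different documents. Each of these documents is at least as high as $\mathit{enc}(\mathsf R(X))$, which contains a list of $M_{k-1}$ cells. The bounds follow from (2). ◀

The theorem also limits learning. Consider a deterministic algorithm that identifies anchored twig queries, up to equivalence on documents, by asking whether chosen documents satisfy the target. If it is given no bound on the size of the target, the documents it asks about form a characterizing set. Under a forking DTD it must therefore ask at least $\mathrm{tow}(k)$ questions when the target is $q_k$.

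## 6 Characterizability under non-forking DTDs

In this section we fix a satisfiable twig query $q$ of size $n$ and put $h=(n+1)(|\Sigma|+1)$. The positive example of Lemma 3.2 excludes all competitors of height greater than $h$. We treat positive and negative examples separately. Only the positive ones need the assumption that the DTD is non-forking.

### 6.1 Positive examples

The *$0$-type* of a tree is its root label. Its *$(j+1)$-type* consists of its root label, the set of $j$-types of its immediate subtrees, and the set of $j$-types of its proper subtrees. By *type* we mean $h$-type. The following facts are immediate by induction:

- The type of a tree determines its $j$-type for $j\le h$, and it determines which twigs of height at most $h$ the tree satisfies.
- The type of a tree is determined by its root label and the set of types of its immediate subtrees. In particular, duplicating subtrees preserves types.

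A subtree *hangs off* a set of nodes if its root is outside the set and the parent of its root is inside.

▶ **Lemma 6.1.** *Let $\mathcal A$ and $\mathcal B$ be sets of at most $A\ge1$ and $B$ types. Consider the trees $t$ that have a node $v$ such that $t_v$ has a type in $\mathcal B$, and all subtrees outside $t_v$ that hang off the path to $v$ have types in $\mathcal A$. These trees have at most $B\cdot G(A)$ types, where $G(A)=\Lambda^{\Lambda^{5^h}}$ and $\Lambda=|\Sigma|2^A$.*

**Proof.** The *letter* of a proper ancestor of $v$ consists of its label and the set of types of its children off the path. There are at most $\Lambda$ letters. The type of $t$ is determined by the word of letters along the path and the type of $t_v$.

For a given type, choose $t$ and $v$ with a shortest path. The nodes of this path have pairwise different types, since otherwise the part between two of them could be cut out. Let $\nu_j$ be the number of $j$-types on the path, so that $\nu_0\le\Lambda$.

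For $j<h$, the $(j+1)$-type of a proper ancestor $u$ of $v$ is determined, within this fixed tree, by:

- the letter of $u$ and the $j$-type of the next node on the path;
- the set of letters at or below $u$, together with the set of $j$-types of the path nodes strictly below $u$.

The two sets in the second item only grow as $u$ moves up, so together they take at most $\Lambda+\nu_j$ values. Hence $\nu_{j+1}\le1+\Lambda\nu_j(\Lambda+\nu_j)$, which gives $\nu_j\le\Lambda^{5^j}$. The word of letters is thus shorter than $\Lambda^{5^h}$, and there are at most $G(A)$ such words. ◀

▶ **Proposition 6.2.** *If the DTD is non-forking, there is a set $S_+$ of elementarily many documents satisfying $q$ with the following property. Every twig query of height at most $h$ that is satisfied by all members of $S_+$ is satisfied by all documents that satisfy $q$.*

**Proof.** We first count the types of tight trees. Let $A_i\ge 1$ bound the number of types of tight trees that use at most $i$ different labels, starting with $A_0=1$.

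Take a tight tree with at most $i+1$ labels and root label $a$. As the DTD is non-forking, its $a$-nodes lie on one path. Let $v$ be the lowest of them. All subtrees that hang off the path to $v$, including the immediate subtrees of $t_v$, avoid $a$. By Lemma 6.1 we can take $A_{i+1}=|\Sigma|2^{A_i}G(A_i)$. Since $\Sigma$ is fixed, $A=A_{|\Sigma|}$ is elementary in $n$.

A *skeleton* of a tree is a nonempty set of nodes, closed under ancestors, such that every subtree hanging off it has the type of a tight tree. For $i\le n$, let $B_i$ be the number of types of trees that have a skeleton with at most $i$ leaves. Thus $B_0=0$.

Follow such a skeleton from the root to the first node $v$ that does not have exactly one child in the skeleton. This node has at most $n$ children in the skeleton, and their subtrees have skeletons with fewer than $i$ leaves. Lemma 6.1 gives

$$B_i\le|\Sigma|\,2^A\,(B_{i-1}+1)^n\,G(A).$$

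So $B_n$ is elementary in $n$.

Among the documents that satisfy $q$ and have a skeleton with at most $n$ leaves, choose one of each type. Let $S_+$ be the resulting set.

Now let $t$ be any document that satisfies $q$. Keep all ancestors of the image of an embedding of $q$. By Lemma 3.4, each subtree hanging off these nodes can be replaced by a tight tree that it satisfies, made valid by duplication. The resulting document $t'$ satisfies $q$ and has the type of a member of $S_+$. A query of height at most $h$ that holds throughout $S_+$ is therefore satisfied by $t'$. Since $t$ satisfies $t'$, it is also satisfied by $t$. ◀

### 6.2 Negative examples

Here the DTD is arbitrary. The *state* of a valid tree records its root label, the nodes of $q$ whose subtwigs hold at its root, and the nodes of $q$ whose subtwigs hold at a proper descendant of its root. There are at most $m=|\Sigma|4^n$ states. The state of a tree is determined by its root label and the set of states of its immediate subtrees.

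For valid trees, write $t\le t'$ if they have the same state and $t'$ satisfies every twig of height at most $h$ that $t$ satisfies. Say that $t'$ *absorbs* $t$ if every twig of height less than $h$ that holds at some node of $t$ holds at some node of $t'$.

If $t\le t'$, then $t'$ absorbs $t$, as one sees by considering $p$ and $\star//p$. It follows that replacing a subtree $t_v$ by a tree $s\ge t_v$ turns a valid tree $t$ into a valid tree $t'\ge t$. Indeed, a maximal part of a twig that is mapped into $t_v$ either has its root at $v$ or is entered by a descendant edge. In both cases it can be mapped into $s$.

A *cover* of a set $\mathcal T$ of valid trees is a set of valid trees that contains some $t'\ge t$ for every $t\in\mathcal T$.

▶ **Lemma 6.3.** *There is a constant $c$ such that, if $\mathcal T$ has a cover of size $N$, then the valid trees whose immediate subtrees all lie in $\mathcal T$ have a cover of size at most $|\Sigma|2^m(N+1)^c$.*

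**Proof.** Let $\kappa$ bound the numbers of states of finite automata for the languages $D(b)$. Take such a tree and replace its immediate subtrees by members of the cover.

Call a label *frequent* if more than $\kappa$ children of the root carry it. An accepting run on the word of child labels has a loop through any given frequent label. By repeating loops we can add arbitrarily many positions for each frequent label, and all added positions carry labels that were already present.

Use the new positions to add every member of the cover whose state is that of an existing child with a frequent label. Fill the remaining new positions with copies of existing children. The tree remains valid, keeps its state, and only gains children.

Its set of immediate subtrees is now described by a set of states and at most $c=\kappa|\Sigma|$ further members of the cover. Valid trees with the same root label and the same set of immediate subtrees are equivalent under $\le$. One tree for each description is therefore enough. ◀

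Order the states by putting $\sigma'$ below $\sigma$ if a valid tree of state $\sigma$ has a subtree of state $\sigma'$. By substitution of subtrees, this is a preorder. List its equivalence classes so that lower classes come first, and fix a class $\Gamma$.

A *$\Gamma$-tree* is a valid tree with a state in $\Gamma$, and a *$\Gamma$-node* is the root of a subtree that is a $\Gamma$-tree. A valid tree is *earlier* if its state lies in an earlier class. In a $\Gamma$-tree, the $\Gamma$-nodes are closed under ancestors, and the subtrees at all other nodes are earlier.

For each $\Gamma$-tree $Z$ and each $\sigma\in\Gamma$, fix a valid tree $Z^\sigma$ of state $\sigma$ that has $Z$ as a subtree. It exists by the definition of $\Gamma$. For a $\Gamma$-tree $t$, let $t\{Z\}$ be obtained by replacing the subtree at every $\Gamma$-node of depth $h$ by the tree $Z^\sigma$ of the same state.

▶ **Lemma 6.4.** *If $Z$ absorbs $t$, then $t\le t\{Z\}$.*

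**Proof.** The states are equal. Let $v$ be a node of depth $e\le h$, and let a twig $p$ of height at most $h-e$ hold at $v$ in $t$. We show by induction on $p$ that it holds at $v$ in $t\{Z\}$.

If no replacement occurs in $t_v$, there is nothing to prove. If $t_v$ itself is replaced, then $p$ is a single node, and the label of $v$ is preserved. Otherwise a copy of $Z$ lies strictly below $v$. The branches of $p$ attached by descendant edges have height less than $h$, so they can be mapped into this copy. The branches attached by child edges are handled by induction. ◀

▶ **Proposition 6.5.** *For every DTD, the set of all valid trees has a cover whose cardinality is at most triply exponential in $n$.*

**Proof.** A *step* enlarges a set $\mathcal T$ by all valid trees whose immediate subtrees lie in $\mathcal T$. By Lemma 6.3, a step turns a bound $N\ge2^m$ on the size of a cover into the bound $N^\gamma$, where $\gamma=2c+3$.

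Suppose that the trees earlier than $\Gamma$ have a cover of size at most $N$, where $N\ge 2^m$. Call a $\Gamma$-tree *shallow* if it has no $\Gamma$-node of depth $h+1$. Shallow trees arise from earlier trees in $h+1$ steps. They thus have a cover $\mathcal V$, consisting of $\Gamma$-trees, of size at most $N_1=N^{\gamma^{h+1}}$.

In a $\Gamma$-tree $t$ that is not shallow, let $v$ be the node $h$ levels above a deepest $\Gamma$-node. Then $t_v$ is shallow and has a $\Gamma$-node of depth $h$. *Assign* $t$ to some $V\in\mathcal V$ with $t_v\le V$.

We claim that a single $\Gamma$-tree $Z_V$ absorbs all trees assigned to $V$. Start with $Z=V$, and maintain that $Z$ is a $\Gamma$-tree with $V$ as a subtree. Suppose that $Z$ fails to absorb an assigned tree $t$. It does absorb $t_v$, so $t_v\le t_v\{Z\}$ by Lemma 6.4. Let $Z'$ be $t$ with $t_v$ replaced by $t_v\{Z\}$. Then $t\le Z'$. Moreover, $Z$ is a subtree of $Z'$, because $t_v$ has a $\Gamma$-node of depth $h$.

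Hence strictly more twigs of height less than $h$ hold somewhere in $Z'$ than in $Z$, and we continue with $Z'$. Up to equivalence there are finitely many such twigs over $\Sigma\cup\{\star\}$, so the process stops. This proves the claim.

By Lemma 6.4, every tree $t$ assigned to $V$ satisfies $t\le t\{Z_V\}$. The trees $t\{Z_V\}$ arise in $h$ steps from the earlier trees and the trees $Z_V^\sigma$. These starting trees have a cover of size at most $N+mN_1\le N_1^\gamma$. Altogether, the earlier trees and the $\Gamma$-trees have a cover of size at most

$$N+N_1+N_1^{\gamma^{h+1}}\le N^{\gamma^{2h+3}}.$$

We start with $N=2^m$ and process at most $m$ classes. The final bound is $2^{m\gamma^{(2h+3)m}}$, which is triply exponential in $n$. ◀

▶ **Theorem 6.6.** *Under every DTD, each satisfiable twig query of size $n$ has a characterizing set within $\mathit{Twig}$ with at most triply exponentially many negative examples. If the DTD is non-forking, the total number of examples can be taken elementary in $n$.*

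**Proof.** Include the document of Lemma 3.2, so that every consistent query $p$ has height at most $h$. As negative examples, take the members of the cover from Proposition 6.5 that are documents and do not satisfy $q$.

Suppose that some document $t$ satisfies $p$ but not $q$. A member $t'\ge t$ of the cover has the same state, so it is one of the negative examples. It also satisfies $p$, so $p$ is not consistent.

It remains to exclude the queries of height at most $h$ that fail on some document satisfying $q$. Under any DTD, finitely many positive examples do this, as in Proposition 3.3. Under a non-forking DTD, the set $S_+$ of Proposition 6.2 does. ◀

## 7 Conclusions and future work

We have studied characterizing sets whose examples are valid under a fixed DTD. Satisfiable twig queries remain characterizable, but the polynomial bound of [10] for anchored queries does not extend to this setting. Under a forking DTD, both anchored and arbitrary twig queries require, in the worst case, a number of examples that is a tower of linear height. Under all other DTDs the number is elementary for both classes.

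**Future work.** We do not claim that the elementary bounds are tight. It would be interesting to find the number of exponentials that a given non-forking DTD requires, and to identify the DTDs that preserve a polynomial bound for anchored queries. The competitors $p_X$ in our lower bound use wildcards, so the theorem does not cover characterization within the class of wildcard-free queries. They also have non-elementary size, although their height is linear. This is unavoidable, since few competitors can be excluded by few examples, and it suggests studying characterization against competitors of bounded size.
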